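# The Memory Cost of Deterministic Splitting in a Benes Packet Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Benes packet network of Huang and Walrand reaches full throughput with four queues per module because its modules split traffic by tossing coins. We ask how much memory it takes to replace the coins. We consider deterministic rules that keep $S$ bits of state per module, route each packet as it arrives, and must balance all admissible traffic under any service order.

With $N$ ports and $N^{0.9}\le S\le N/4$, the best throughput is $\Theta(\log\log(N/S)/\log(N/S))$. Hence any fixed positive throughput needs $\Omega(N)$ bits. For fixed $\epsilon>0$ and $2^{(\log N)^\epsilon}\le S\le N^{0.9}$, the best throughput is $(\log N)^{-\Theta(\log N/\log S)}$. Our algorithm is local and adds a short tag to each packet. The impossibility results hold even if a finite-state central controller rewrites every module's state after each packet.

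## I. Introduction

Data center fabrics offer many paths between two servers, and their throughput depends on spreading traffic over these paths. Huang and Walrand [1] showed that a Benes fabric can do this with very little state. Their Grouped-Backpressure algorithm (G-BP) merges all flows into two groups and keeps four queues per module. Although the modules cannot tell flows apart, every flow is spread evenly, because the outgoing links are chosen by fair coins, as in [2].

We study whether this economy survives without the coins. That is, what throughput can be guaranteed by deterministic modules with $S$ bits of state?

Earlier work answers the question at its two ends. [3] shows that fixed paths, the case $S=0$, give throughput at most $N^{-1/2+o(1)}$. [4] obtains full throughput in a Benes fabric by distributing each flow evenly, at a cost of $O(N)$ per module. [5] proposes per-destination rotation for fat trees and shows that plain round robin overloads the downward links. Other papers study related models. [6] bounds the delay caused by distributed demultiplexers in a parallel packet switch. [7] routes on a few preselected paths, with rates chosen from the global demand. [8] gives deterministic local routing for a batch of packets in an undirected network. However, we know of no work that determines the throughput between the two ends.

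In this work, we determine it for a wide range of $S$. An algorithm that we call Windowed List Splitting (WLS) comes within a polylogarithmic factor of full throughput with $N^\epsilon$ bits, for any fixed $\epsilon>0$. That factor cannot be removed: a constant throughput already requires a constant fraction of the memory of per-destination rotation. Our bounds match to the precision stated in the abstract. For smaller unbounded $S$ they leave a gap, described in Section VI.

Several of our tools are borrowed. The lists in WLS form a disperser [10], and [9] uses random lists for deterministic edge coloring in small space. Treating frequent items separately is standard in streaming [11]. Bounding worst-case link loads by duality follows [12]. To our knowledge, the windowed algorithm and the adversary of Section VI are new.

Section II defines the model and Section III labels the network. Section IV describes the components of WLS, and Section V analyzes it. Section VI gives the limits on all rules and the resulting tradeoff. Section VII concludes.

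## II. System model

We use the $N\times N$ Benes network of [1], with $N=2^n$, $2n-1$ columns of $2\times2$ modules, and links of unit capacity. A packet has two possible outgoing links in each of columns $1,\dots,n-1$. The rest of its path is fixed by its destination. Logarithms are to base 2.

### A. Splitting rules

In a *splitting rule with $S$ bits*, $S\ge1$, every module in columns $1,\dots,n-1$ is a deterministic automaton with at most $2^S$ states. It reads a packet's source, destination and tag. It then chooses the outgoing link, may rewrite the tag, and updates its state. Tags are initially empty. Different modules may run different automata.

### B. Throughput and objective

An *execution* moves a finite set of packets through the network in an arbitrary order, as in counting networks [13]. A rule has *congestion at most $R$* if there is a constant $C$ with the following property. In every execution in which each server sends or receives at most $T$ packets, each link carries at most $RT+C$ packets.

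Such a rule supports the capacity region scaled by $1/R$. Our objective is to find
$$\lambda(N,S)=\sup\{1/R:\text{ some rule with $S$ bits has congestion at most }R\}.$$

### C. Discussion

Coins give congestion 1 in expectation, with no state and under any service order that does not anticipate them. We ask for the same independence from the scheduler. Our impossibility proof needs only one order, in which packets are routed as they are admitted.

The parameter $S$ does not count packet buffers. Our limits do not cover rules that rely on some other service order or hold packets while routes are negotiated. They also do not cover random arrivals, for which periodic switching can suffice [14].

## III. Benes network structure and labeling

Number the input servers and the output servers from $0$ to $N-1$. A packet's *route* is the string of its choices in columns $1,\dots,n-1$. The recursive construction of the network gives the following.

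**Fact 1.** Let $0\le k\le n-1$. Each string $c\in\{0,1\}^k$ names a Benes subnetwork with $2^{n-k}$ inputs. A packet from $s$ to $d$ whose route begins with $c$ enters this subnetwork by input $\lfloor s/2^k\rfloor$ and leaves it by output $\lfloor d/2^k\rfloor$. ◇

We call these inputs and outputs the *entry links* and *exit links* of level $k$. There are $N$ of each, and every link is an entry or exit link of some level. The links of level $0$ are the server links.

## IV. Intuition and key components of Windowed List Splitting

### A. The idea

Round robin protects the entry links, but it may send all traffic for a group of destinations through one exit link. Choosing the route from the destination address has the opposite weakness.

WLS gives each destination a short list of options and balances within the lists. This fails when a few destinations dominate the traffic, but those are few enough to be rotated individually. With $S$ bits, a module can plan about $\log S$ columns ahead in this way. We therefore divide the columns into windows and pay one list length per window.

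Fix positive integers $w,h,g$ and $\Delta\ge2$ with
$$hw\le\min(g,n-1),\qquad g\le n,\qquad \Delta^\Delta\ge2^{g+2}.\tag{1}$$
Let $W=2^w$. We call the elements of $\mathbb Z_W$ *digits*.

### B. The lists

A *symbol* is an integer $u\in[0,2^g)$, and its *block* is $\lfloor u/W\rfloor$. Each block $D$ is given offsets $\Gamma(D)\in\mathbb Z_W^\Delta$. The *list* of $u$ consists of the digits $u+\gamma \bmod W$, where $\gamma$ ranges over the offsets of its block.

**Lemma 1.** The offsets can be chosen so that every set of at most $W/\Delta$ digits contains the lists of fewer than $W^2$ symbols. They can be described by $Wg\Delta$ bits. ◇

*Proof:* See Appendix A.

### C. The planner

A *planner* assigns a digit to each packet in a stream of packets labeled by symbols. It cuts the stream into batches of $W^4$ packets and remembers only the symbols seen in the current batch. Within a batch, the first $W$ packets with a given symbol are *light* and the others are *heavy*. A digit is *full* once it has been given to $\Delta W^3$ light packets of the batch.

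- A light packet gets the smallest digit in its list that is not full. If all are full, it gets the smallest digit in its list.
- The $i$-th packet with a given symbol, for $i>W$, gets digit $i\bmod W$.

**Lemma 2.** Consider $m$ consecutive packets at a planner, of which $m_u$ have symbol $u$. Up to additive constants that depend only on $W$:

(a) each digit is given to at most $(\Delta+2)m/W$ packets;

(b) each digit is given to at most $m_u/W$ heavy packets with symbol $u$. ◇

*Proof:* See Appendix A.

## V. The Windowed List Splitting algorithm (WLS)

### A. Constructing WLS

For $j=0,\dots,h-1$, *window* $j$ consists of columns $jw+1,\dots,jw+w$.

**Windowed List Splitting (WLS).** A module treats a packet with destination $d$ as follows.

- **Planning.** A module in the first column of window $j$ runs one planner for each value of $\lfloor d/2^g\rfloor$. It gives the packet to that planner with symbol $\lfloor (d\bmod 2^g)/2^{jw}\rfloor$, and writes the resulting digit in the tag.
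- **Forwarding.** In the $i$-th column of a window, the packet follows the $i$-th least significant bit of its tag.
- **Rotation.** A module in columns $hw+1,\dots,n-1$ keeps one bit for each value of $\lfloor d/2^{hw}\rfloor$. It sends the packets with that value to its two links alternately. ◇

### B. Performance analysis

**Theorem 1.** Under (1), WLS uses $w$-bit tags and at most $\max(2^{n-hw},\,g2^{n-g+4w})$ bits per module. Moreover:

(i) Its congestion is at most $(\Delta+2)^h$.

(ii) Let $\rho\le(\Delta+2)^{-h}$. Suppose that in any $\tau$ consecutive slots, at most $\rho\tau+\sigma$ packets are admitted from or for any one server. If each link serves a FIFO queue at one packet per slot, all queues stay bounded. ◇

*Proof:* See Appendix B.

### C. Discussion on implementation

WLS needs two data queues per module and no control messages. The hypothesis of (ii) holds if virtual queues like the regulation queues of [1] are kept bounded at both the inputs and the outputs, with service rate $\rho$. For the parameters used in Theorem 3, the description of the offsets also fits in $S$ bits, so WLS does not hide a large read-only table.

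## VI. Limits of deterministic splitting

### A. Supervised rules

We prove the limits for a stronger class. In a *supervised rule with $S$ bits*, modules choose links and tags as before, but a deterministic controller dictates their states. The controller may have any finite number of states.

Time passes in rounds. In each round the input servers take turns in a fixed order, and each sends one packet or passes. After each turn, the controller learns what was sent, changes its state, and assigns new states to all modules. It can therefore implement periodic clocks and finite-precision feedback about link loads.

Eventually periodic traffic is *admissible* if each output receives on average at most one packet per round. A supervised rule has congestion at most $R$ if, under all such traffic, each link carries on average at most $R$ packets per round. The server links force $R\ge1$.

A splitting rule of congestion at most $R$ is a special case: take the vector of module states as the controller's state.

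**Theorem 2.** There are absolute constants $C_0,w_0$ such that every supervised rule with $S$ bits and congestion at most $R$ satisfies:

(a) $\log\dfrac{N}{S+n}\le C_0R\log(2R)$;

(b) $R\ge\lfloor\sqrt w\rfloor^{\,\lfloor n/(12w)\rfloor/8}$ for every integer $w\ge\max(w_0,8\log S)$. ◇

*Proof:* See Appendix E, which uses the two lemmas below.

### B. Prices and traps

Form the directed graph whose vertices are controller states between rounds and whose edges are the possible rounds. Fix a strongly connected component $\mathcal Q$ that is reachable from the initial state and that no edge leaves. For a closed walk in $\mathcal Q$, let $\ell(e)$ be the mean number of packets per round on link $e$. Let $\ell(d)$ be the mean number sent to output $d$.

**Lemma 3.** For each link $e$ there are nonnegative *prices* $z_e$ and $y_e(d)$, with $z_e+\sum_d y_e(d)=R$, such that every closed walk in $\mathcal Q$ satisfies
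$$\ell(e)\le z_e+\sum_d y_e(d)\,\ell(d).\quad◇\tag{2}$$

*Proof:* See Appendix C.

For a set $G$ of links, write $y_G(d)=\sum_{e\in G}y_e(d)$. Fix $k\ge1$ and $K=2^k$ with
$$R\le K,\qquad 16K^2\le N.\tag{3}$$
From now on a route means its first $k$ bits.

Let $\mathcal A$ be the first $N/(16K)$ input servers. Let $I$ be the set of the $|\mathcal A|$ entry links of level $k$ that they can reach. Let $E$ be the set of all exit links of level $k$. Define
$$U=\{d:\ y_E(d)\le4R,\ \ y_I(d)\le1/4\}.$$
Since $\sum_dy_E(d)\le NR$ and $\sum_dy_I(d)\le N/16$, each condition excludes at most $N/4$ outputs. Thus $|U|\ge N/2$.

Let $y(d,c)=y_e(d)$, where $e\in E$ is the exit link used by destination $d$ on route $c$. Route $c$ is *cheap* for $d$ if $y(d,c)\le1/8$, and *dear* otherwise. Each $d\in U$ has fewer than $32R$ dear routes.

Informally, the dear routes are the lists that any rule is forced to keep. A rule that often leaves them can be made to overload the exit links. A rule that stays within them can be steered into a small set of entry links. The next definition combines the two attacks.

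**Definition 1.** Let $0<\beta\le1$. A set $Z$ of at most $K/(4R)$ routes is a *$\beta$-trap* if the following holds for every $s\in\mathcal A$ and every assignment of states to the modules. For at least $2\beta N$ destinations $d\in U$, a packet from $s$ to $d$ would take a route that lies in $Z$ or is cheap for $d$. ◇

**Lemma 4.** If a $\beta$-trap exists, then $N<2^{28}K^9(S+n)\beta^{-4}$. ◇

*Proof:* See Appendix D.

### C. The tradeoff

**Theorem 3.** There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $N$.

(a) If $N^{0.9}\le S\le N/4$ and $t=\log(N/S)$, then
$$c\,\frac{\log t}{t}\le\lambda(N,S)\le C\,\frac{\log t}{t}.$$

(b) If $\log^3N\le S\le N^{0.9}$, then
$$(\log N)^{-C\log N/\log S}\le\lambda(N,S)\le(\log S)^{-c\log N/\log S}.$$
The right inequality holds for all $4\le S\le N^{0.9}$.

(c) $\lambda(N,1)\ge cN^{-1/3}$. ◇

*Proof:* See Appendix F.

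When $S\ge2^{(\log N)^\epsilon}$, we have $\log S\ge(\log N)^\epsilon$. The bounds in (b) then match up to a constant in the exponent that depends only on $\epsilon$. For fixed $S$, (b) and (c) give $\lambda(N,S)=N^{-\Theta(1)}$, and a single bit already beats fixed paths.

Between these ranges we do not have a tight result. For $S\ge\log^3N$, the two bounds on $\log(1/\lambda)$ differ by a factor of order $\log\log N/\log\log S$. For $S<\log^3N$, we offer no rule better than the one in (c).

## VII. Conclusion

The coins of G-BP stand in for a linear amount of memory. Among deterministic rules that route packets on arrival and work under any service order, a constant throughput requires $\Omega(N)$ bits per module. A memory of $N^\epsilon$ bits loses a factor $(\log N)^{\Theta(1/\epsilon)}$ for $\epsilon\le0.9$, and WLS achieves this. The results are asymptotic, and we have not optimized the constants. The exact tradeoff for polylogarithmic memory remains open.

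## Appendix A – Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Choose the vectors $\Gamma(D)$ uniformly and $W$-wise independently. For instance, evaluate a random polynomial of degree less than $W$ over the field with $2^{g\Delta}$ elements at $D$, and keep $w\Delta$ bits. The polynomial takes $Wg\Delta$ bits to describe.

Fix a set $J$ of at most $W/\Delta$ digits. Call a block *bad* if one of its symbols has its list inside $J$. This has probability at most $W\Delta^{-\Delta}$. There are $2^g/W$ blocks, so the probability that at least $W$ are bad is at most $(2^g\Delta^{-\Delta})^W\le4^{-W}$.

There are at most $2^W$ sets $J$. Hence some choice of offsets leaves fewer than $W$ bad blocks for every $J$. ∎

*Proof of Lemma 2.* The packets consist of complete batches and at most two partial ones, so it suffices to treat a complete batch. If $m_u>W$, each digit goes to at most $\lceil(m_u-W)/W\rceil\le m_u/W$ heavy packets with symbol $u$. This proves (b), and shows that each digit goes to at most $W^3$ heavy packets in all.

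Let $J$ be the set of digits that are full at the end of the batch. Then $|J|\le W/\Delta$. A light packet receives an already full digit only if its list lies in $J$. By Lemma 1, there are fewer than $W^2\cdot W$ such packets. Each digit therefore goes to at most $\Delta W^3+W^3+W^3$ packets, which proves (a). ∎

## Appendix B – Proof of Theorem 1

A planner stores fewer than $W^4$ symbols, so it has at most $2^{gW^4}$ states. A planning module has $2^{n-g}$ planners, and a rotating module has $2^{n-hw}$ bits. This gives the memory bound.

*(i)* Write $\lesssim$ for an inequality that holds up to an additive constant independent of the execution. Let $A_k$ be the largest number of packets sent to one entry link of level $k$. Let $B_k$ be the largest number of packets that enter one level-$k$ subnetwork bound for one of its exit links. Then $A_0,B_0\le T$.

Let $k=jw$ with $j<h$, and let $1\le i\le w$. A level-$k$ subnetwork contains $2^i$ subnetworks of level $k+i$. A packet with digit $x$ enters the one indexed by $x\bmod2^i$.

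An entry link of level $k+i$ is fed by $2^{i-1}$ planning modules. Each receives at most $2A_k$ packets, and $2^{w-i}$ of its digits lead to the link. By Lemma 2(a),
$$A_{k+i}\lesssim2^{i-1}\cdot2^{w-i}\cdot(\Delta+2)\frac{2A_k}{W}=(\Delta+2)A_k.$$

Now take an exit link of level $k+i$, in the subnetwork with index $a$. It serves $2^i$ exit links of level $k$. These correspond to $2^i$ consecutive symbols of one block, and each accounts for at most $B_k$ packets.

For each offset $\gamma$ of the block, exactly one of these symbols satisfies $u+\gamma\equiv a\pmod{2^i}$. Light packets therefore contribute at most $\Delta B_k$. By Lemma 2(b), summed over the planning modules, heavy packets contribute $\lesssim2^i\cdot2^{w-i}B_k/W=B_k$. Hence $B_{k+i}\lesssim(\Delta+1)B_k$.

For $k\ge hw$, each module of column $k+1$ halves, up to a constant, the traffic for every level-$k$ exit link. A link of level $k+1$ combines two links of level $k$, so $A_{k+1}\lesssim A_k$ and $B_{k+1}\lesssim B_k$. Thus every link carries $\lesssim(\Delta+2)^hT$ packets.

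*(ii)* Use induction on the columns, starting with the input links. Suppose that all queues upstream of a link are bounded. Consider an interval of $\tau$ slots, at whose start these queues hold boundedly many packets.

Lemma 2 and the halving property hold for any stretch of consecutive packets. The calculation in (i) therefore applies to the interval, with $T=\rho\tau+\sigma$ and a larger additive constant. At most $\tau+O(1)$ packets reach the link in the interval, so its queue is bounded. ∎

## Appendix C – Proof of Lemma 3

Let $\mathcal P$ be the convex hull of the load vectors of the simple cycles in $\mathcal Q$. This polytope contains the load vector of every closed walk. It also contains $0$, because a sequence of idle rounds eventually cycles.

Every point of $\mathcal P$ is a limit of load vectors of closed walks. Indeed, we can repeat each cycle many times, in the right proportions, and join the cycles by paths of bounded length.

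Let $\ell\in\mathcal P$ and $\mu>\max(1,\max_d\ell(d))$. Then $\ell/\mu\in\mathcal P$. A closed walk whose load vector is close enough to $\ell/\mu$ gives admissible traffic when repeated. Hence $\ell(e)/\mu\le R$, and so
$$\ell(e)\le R\max\big(1,\max_d\ell(d)\big)\qquad\text{for all }\ell\in\mathcal P.$$
Equivalently,
$$\max_{\ell\in\mathcal P}\ \min_{(z,y)}\Big[\ell(e)-z-\sum_dy(d)\ell(d)\Big]\le0,$$
where $(z,y)$ ranges over the nonnegative vectors with sum $R$. The minimax theorem gives a single $(z,y)$ that works for all $\ell\in\mathcal P$. ∎

## Appendix D – Proof of Lemma 4

We use McDiarmid's inequality [15]. Suppose that $f$ is a function of independent variables, and that changing the $i$-th variable changes $f$ by at most $a_i$. Then
$$\Pr[f\le\mathbb Ef-\tau]\le\exp\Big(-2\tau^2\Big/\sum_ia_i^2\Big).$$

Suppose that $Z$ is a $\beta$-trap and $N\ge2^{28}K^9(S+n)\beta^{-4}$. Put each link of $E$ into a set $F$ independently with probability $\delta=\beta/(256K^2)$.

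**Step 1: cheap routes meet $F$.** A *situation* is a server $s\in\mathcal A$ together with the states of the $K-1$ modules that it can reach in columns $1,\dots,k$. There are at most $2^{KS+n}$ situations. Each determines, for every destination $d$, a route and an exit link $e_d\in E$.

Fix a situation in which the set $B$ of destinations in $U$ with a cheap route has size at least $\beta N$. Let
$$\Phi=\sum_{d\in B}\mathbf 1[e_d\in F]\,\big(\tfrac14-y_F(d)\big).$$
Given $e_d\in F$, the mean of $y_F(d)$ is at most $1/8+4R\delta\le3/16$. Hence $\mathbb E\Phi\ge\beta\delta N/16$.

Adding or removing one link $e$ changes each of the at most $K$ terms with $e_d=e$ by at most $4R$. It changes the other terms by at most $\sum_dy_e(d)\le R$ in total. So $\Phi$ changes by at most $5K^2$, and
$$\Pr[\Phi\le0]\le\exp\Big(-\frac{\beta^2\delta^2N}{3200K^4}\Big)\le\exp\Big(-\frac{\beta^4N}{2^{28}K^8}\Big)\le\exp(-K(S+n)).$$
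The sum of these probabilities over all situations is less than $1/2$. Also, $\Pr[|F|>2\delta N]\le1/2$. We can therefore fix $F$ with $|F|\le2\delta N$ and with $\Phi>0$ in every such situation. Each of these situations then has a $d\in U$ with $e_d\in F$ and $y_F(d)<1/4$.

**Step 2: the remaining situations.** In any other situation, at least $\beta N$ destinations of $U$ have their route in $Z$. At most $4R|F|<\beta N$ destinations have $y_F(d)>1/4$. So some $d\in U$ has its route in $Z$ and $y_F(d)\le1/4$.

**Step 3: the traffic.** Let $G$ consist of $F$ and the links of $I$ whose route is in $Z$. By Steps 1 and 2, every situation has a destination $d$ whose packet crosses $G$ and for which $y_G(d)\le1/2$. Moreover,
$$R|G|\le R|\mathcal A|\frac{|Z|}{K}+2K\delta N\le\frac{|\mathcal A|}4+\frac{|\mathcal A|}8.$$

Start in $\mathcal Q$. In every round, let each server of $\mathcal A$ send to the smallest such $d$ for its current situation, and let the other servers pass. The round is determined by the controller's state, so the walk eventually repeats a cycle. On this cycle, summing (2) over $G$ gives
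$$|\mathcal A|\le\sum_{e\in G}\ell(e)\le R|G|+\sum_dy_G(d)\ell(d)\le\tfrac38|\mathcal A|+\tfrac12|\mathcal A|.$$
This is a contradiction. ∎

## Appendix E – Proof of Theorem 2

### Part (a)

Let $K$ be the smallest power of two with $K\ge128R^2$. If $16K^2>N$, then $N<2^{20}R^4$ and the claim follows. Otherwise (3) holds.

Each $d\in U$ has fewer than $32R$ dear routes, so at most $(K+1)^{32R}$ different sets of dear routes occur. Put $\beta=\frac14(K+1)^{-32R}$. Then at least $2\beta N$ destinations of $U$ share one such set $Z$, and $|Z|\le32R\le K/(4R)$. Every route of these destinations is cheap or lies in $Z$. Thus $Z$ is a $\beta$-trap, and taking logarithms in Lemma 4 proves the claim.

### Part (b)

Put $W=2^w$, $\Delta=\lfloor\sqrt w\rfloor$ and $h=\lfloor n/(12w)\rfloor$. We may assume $h\ge1$. Let $k=hw$ and $K=W^h$, so that $K^{12}\le N<K^{24}$. By hypothesis $S\le W^{1/8}$. We take $w_0$ large enough that
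$$\Delta\ge2^{48},\qquad\Delta^\Delta\le W^{1/16},\qquad120w\le W^{1/8}.\tag{4}$$

Suppose that $R\le\Delta^{h/8}$. Then (3) holds. We will construct a $\beta$-trap with
$$\beta=\tfrac18(2\Delta^\Delta)^{-h}.$$
By (4), each of $\beta^{-4}$, $2^{28}$ and $S+n$ is at most $K$. Lemma 4 will then give $N<K^{12}$, a contradiction.

**Step 1: patterns.** Cut each route into $h$ digits of $w$ bits. The routes become the leaves of a $W$-ary tree of depth $h$. For a node $b$, let $y(d,b)$ be the sum of $y(d,c)$ over the leaves $c$ below $b$. Define the *pattern*
$$P(d,b)=\{x:\ y(d,bx)>y(d,b)/\Delta\}.$$
It has at most $\Delta$ digits.

Let $d\in U$, and suppose that at least $h/4$ edges $(b,x)$ on the path to a leaf $c$ have $x\notin P(d,b)$. Then $y(d,c)\le4R\Delta^{-h/4}\le1/8$, so $c$ is cheap for $d$.

**Step 2: the set $Z$.** Mark each edge of the tree independently with probability $1/\Delta$. Let $Z_1$ be the set of leaves whose path has at least $h/4$ marked edges. Then
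$$\mathbb E|Z_1|\le K2^h\Delta^{-h/4}\le K/(32R).$$
So $|Z_1|\le K/(8R)$ with probability at least $3/4$.

Let $Z_2$ be the set of leaves that are dear for more than $256R^2N/K$ destinations of $U$. There are at most $32RN$ pairs of a destination in $U$ and a dear route, so $|Z_2|\le K/(8R)$. Put $Z=Z_1\cup Z_2$.

**Step 3: filtering the destinations.** Fix $s\in\mathcal A$ and the states of the modules. Working down from the root, we define for each node $b$ a set $X_b\subseteq U$ of destinations whose route begins with $b$. At the root, this set is $U$.

Given $X_b$, let $\mu_x$ be the fraction of $d\in X_b$ with $x\in P(d,b)$, taken to be $0$ if $X_b$ is empty. Call the edge $(b,x)$ *frequent* if $\mu_x>W^{-1/2}$. Since $\sum_x\mu_x\le\Delta$, at most $\Delta\sqrt W$ edges out of $b$ are frequent.

Let $X'_b$ be the set of $d\in X_b$ for which every edge $(b,x)$ with $x\in P(d,b)$ is frequent or marked. We say that $b$ *fails* if
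$$|X'_b|<\tfrac12\Delta^{-\Delta}|X_b|,$$
and in that case we reset $X'_b=X_b$. Finally, let $X_{bx}$ consist of the $d\in X'_b$ whose route continues with $x$.

The set $X_b$ depends only on $s$, the states of the modules on the path from $s$ along $b$, and the marks on edges out of proper ancestors of $b$. This is where the memory bound enters.

Condition on these data, with $X_b$ nonempty. Before any reset, $|X'_b|/|X_b|$ has mean at least $\Delta^{-\Delta}$. It does not depend on the marks of frequent edges, and any other mark $(b,x)$ changes it by at most $\mu_x$. The squares of these $\mu_x$ sum to at most $\Delta/\sqrt W$. By McDiarmid's inequality and (4), node $b$ fails with probability at most
$$\exp\Big(-\frac{\sqrt W}{2\Delta^{2\Delta+1}}\Big)\le\exp(-W^{1/4}).$$

**Step 4: failures are rare on every path.** Choose a server $s$, a leaf, the states of the $k$ modules on the corresponding path, and a set of at least $h/4$ depths. The number of choices is at most
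$$2^{24k}\cdot2^k\cdot2^{kS}\cdot2^h\le2^{27kS}.$$
For each choice, expose the marks from the root downward. The probability that the path's nodes at all the chosen depths fail is at most
$$\exp(-hW^{1/4}/4)\le\exp(-30kS).$$
The sum over all choices is less than $1/2$.

We can therefore fix the marks so that $|Z|\le K/(4R)$ and so that, for every $s$ and all module states, each path has fewer than $h/4$ failed nodes.

**Step 5: counting the survivors.** Fix $s$ and the module states again. Call $d$ a *survivor* if $d\in X_c$ for some leaf $c$, which is then its route. Each depth retains at least a fraction $\frac12\Delta^{-\Delta}$ of the destinations, so there are at least $4\beta N$ survivors.

Every edge $(b,x)$ on the route of a survivor $d$ is of at least one of four kinds:

1. $b$ failed;
2. $x\notin P(d,b)$;
3. the edge is marked;
4. the edge is frequent.

Some kind occurs at least $h/4$ times. By Step 4 it is not the first. If it is the second, the route is cheap for $d$ by Step 1. If it is the third, the route is in $Z_1$.

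It remains to count the survivors whose route has at least $h/4$ frequent edges, is dear, and is not in $Z_2$. At each node, at most a fraction $\Delta/\sqrt W$ of the edges are frequent. So at most $2^h(\Delta/\sqrt W)^{h/4}K$ leaves have that many frequent edges. Each such leaf outside $Z_2$ is dear for at most $256R^2N/K$ destinations of $U$. By (4), the number of these survivors is at most
$$256R^2\,2^h\Delta^{h/4}W^{-h/8}N\le\big(512\,\Delta^{1/2}W^{-1/8}\big)^hN\le(8\Delta^\Delta)^{-h}N\le2\beta N.$$

Thus at least $2\beta N$ survivors have a route that is cheap or lies in $Z$. Hence $Z$ is a $\beta$-trap. ∎

## Appendix F – Proof of Theorem 3

*(a)* Run WLS with $h=1$, $w=\max(5,\lceil t\rceil)$ and $g=6w$. Take the least $\Delta$ that satisfies (1), so that $\Delta=O(t/\log t)$. For large $N$ we have $g\le n$. Since $6w\le2^w$, the memory is at most $N2^{-w}\le S$. Theorem 1 gives the left inequality.

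Since $S\ge n$, Theorem 2(a) gives $t-1\le C_0R\log(2R)$. Hence $R=\Omega(t/\log t)$, which is the right inequality.

*(b)* Run WLS with $w=\lfloor(\log S)/10\rfloor$, $h=\lfloor(n-1)/w\rfloor$ and $g=\Delta=n$. The memory is at most $\max(2^w,n2^{4w})\le S$. The congestion is at most $(n+2)^{20n/\log S}$, which proves the left inequality.

For the right inequality, let $w=\lceil\max(w_0,8\log S)\rceil$, so that $w=O(\log S)$. If $12w\le n$, Theorem 2(b) gives
$$\log R\ge\frac{n}{192w}\log\lfloor\sqrt w\rfloor=\Omega\Big(\frac{n\log\log S}{\log S}\Big).$$
Otherwise $n/\log S=O(1)$. Since $S\le N^{0.9}$, Theorem 2(a) then gives $R=\Omega(n/\log n)$. So $R\ge\sqrt{\log S}$ for large $N$, which suffices.

*(c)* Let $a=\lfloor n/3\rfloor$. In column $i\le a$, follow the $i$-th least significant bit of the destination. In each later column, let each module alternate between its two links.

Entry links carry $\lesssim2^aT$ packets. An exit link of level $k\le a$ serves a single destination. An exit link of level $k>a$ serves $2^{k-a}$ destinations. Its whole subnetwork receives $\lesssim2^{n-k}T$ packets, because a level-$a$ subnetwork receives at most $2^{n-a}T$ and each later column halves this. The smaller of $2^{k-a}$ and $2^{n-k}$ is at most $2^{(n-a)/2}$. Hence the congestion is $O(N^{1/3})$. ∎
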